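# Deterministic approximate stability selection for well-scaled, arbitrarily correlated data in generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability selection ranks the variables of a generalized linear model by the probability that the LASSO selects them under resampling. Takahashi and Kabashima proposed a mean-field algorithm for these probabilities and analyzed it heuristically for rotation-invariant random features. We prove that sampling can be avoided for a fixed dataset, with no condition on the coherence, rank or spectral norm of the features.

We assume a smooth convex loss, independent resampling weights and penalties with bounded moments, and bounded penalty densities. The data must be well scaled: the squared column norms and low moments of the fitted coefficients, predictors and scores are bounded on average. With $n$ the number of variables plus samples, two deterministic algorithms then achieve total absolute error $\varepsilon n$. The first is a cluster form of expectation propagation. It fits no resampled dataset and takes $O(n^3)$ operations, with a very large constant depending on $\varepsilon$. The second averages smoothed fits over $n^{\mathrm{poly}(1/\varepsilon)}$ explicit resamples that do not depend on the data.

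For logistic regression with offsets, a polynomial-time algorithm without the scaling conditions would imply $\mathsf P=\mathsf{BPP}$. A guarantee for every variable, polynomial dependence on $1/\varepsilon$, or an extension to two-point penalties would derandomize approximate counting for Boolean formulas.

## 1. Introduction

When the numbers of variables and samples are comparable, the support of a sparse estimator can change substantially under a small change of the data. Stability selection (SS) [1] turns this sensitivity into a statistic. The data and penalties are randomized, and each variable is scored by its probability of being selected.

Take logistic regression with features $a_\mu\in\mathbb R^N$ and labels $y_\mu\in\{-1,1\}$, $\mu=1,\dots,M$. A resample gives data point $\mu$ a random weight $c_\mu$ and variable $i$ a random penalty $\gamma_i$. The selection probability $\Pi_i$ is the probability that the minimizer of

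$$\sum_\mu c_\mu\log\big(1+e^{-y_\mu a_\mu^\top x}\big)+\sum_i\gamma_i|x_i|$$

has $x_i\ne0$. It is the integral of a discontinuous, implicitly defined function over $n=N+M$ dimensions.

Takahashi and Kabashima [2] proposed to evaluate this integral by replicated vector approximate message passing (rVAMP). Their algorithm replaces the environment of each variable and data point by one Gaussian field. Real features contain near-duplicates, tightly linked groups and strong common factors, and such environments need not be Gaussian. This leaves open whether any semi-analytic calculation can handle general correlations.

In this study, we show that one can, for well-scaled data and in the sense of average error. The argument has three parts.

- Continuous random penalties keep most variables away from the selection boundary. This lets us replace the LASSO, however ill-conditioned, by a smooth problem whose condition number does not depend on the features.
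- In a noisy gradient iteration for that problem, a linear statistic that is nearly uncorrelated with every coordinate is nearly an independent Gaussian. Hence every field becomes nearly Gaussian after regression on a bounded cluster.
- The clusters can be found from the covariance matrix, which can in turn be propagated using the clusters.

We also give an explicit resampling plan that works for all such datasets at once, and we identify complexity barriers to stronger statements. These results concern what is possible in principle. With our constants, neither algorithm competes with Monte Carlo sampling.

Section 2 states the results. Section 3 derives the algorithms, and section 4 analyzes the cluster algorithm. Section 5 treats logistic regression and proves the barriers. Section 6 concludes.

### 1.1. Related work

Malzahn and Opper [3] combined replicas with approximate inference to compute resampling averages. Obuchi and Kabashima [4] treated SS while neglecting correlations between features. The algorithm of [2] uses expectation propagation (EP) [5] and VAMP [6] to include them. These derivations give no error bound for a fixed dataset. Exact asymptotics for bootstrapped and bagged estimators are known for random designs [7, 8].

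The closest rigorous mean-field results concern nearly deterministic matrices. Dudeja, Lu and Sen [9] assume random signs, delocalized entries and nearly orthogonal rows. Dudeja, Sen and Lu [10] treat strongly convex regression with random column signs, when powers of the Gram matrix are entrywise close to multiples of the identity. Gorini, Jones, Kunisky and Pesenti [11] treat deterministic delocalized matrices, including variants of the Hadamard matrix. We make no delocalization assumption.

De and Servedio [12] decompose a degree-$d$ Gaussian polynomial into boundedly many nearly Gaussian pieces. This gives deterministic approximate counting in time $O_{d,\varepsilon}(1)\,\mathrm{poly}(n^d)$, and is the closest precedent for our decomposition. Wu et al. [13] propagate cumulants through networks with random weights.

We borrow several further ideas. Cluster extensions of mean-field theory are well established [14], and completing a covariance matrix from sparse entries of its inverse goes back to Dempster [15]. Our Gaussian approximation uses second-order Poincaré and Stein arguments [16, 17], with an extrapolation of norms in the spirit of Meyers [18]. Kane [19] used sums of limited-independence vectors as pseudorandom Gaussians. The encoding of circuits by linear inequalities is classical [20].

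### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_a$ for a coordinate vector. Sets used as subscripts denote subvectors and submatrices. Variables $i$ and data points $\mu$ are both called *sites*, and $j$ runs over all $n=N+M$ sites. The symbol $C_K$ denotes a quantity bounded by a fixed power of the constant $K\ge2$ introduced below.

## 2. Stability selection in generalized linear models

Fix a matrix $A\in\mathbb R^{M\times N}$ with rows $a_\mu^\top$. Let $\ell_\mu(z)=-\log p(y_\mu\mid z)$, possibly with a known offset added to $z$. Define

$$\hat x=\arg\min_x\Big[\sum_\mu c_\mu\ell_\mu(a_\mu^\top x)+\sum_i\gamma_i|x_i|+\frac\lambda2\|x\|^2\Big],\qquad \Pi_i=\mathbb P(\hat x_i\ne0).\tag{1}$$

The weights $c_\mu\ge0$ and penalties $\gamma_i>0$ are all independent and have known laws. They are the only source of randomness. Poisson weights, as used in [2], and Bernoulli subsampling are both allowed. The LASSO is the case $\lambda=0$. We assume:

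- **(A1)** Each $\ell_\mu$ is convex and bounded below, $\ell_\mu'$ is $K$-Lipschitz, and $0\le\lambda\le K$.
- **(A2)** $\mathbb Ec_\mu^8\le K$, $\mathbb E\gamma_i^4\le K$, and $\gamma_i$ has a density bounded by $K$.
- **(A3)** $\|A\|_F^2\le Kn$ and $\mathbb E\big[\|\hat x\|^2+\|A\hat x\|^2+\sum_\mu\ell_\mu'(a_\mu^\top\hat x)^4\big]\le Kn$.

The first part of (A3) holds for unit-norm columns. The bounds on $\|\hat x\|^2$ and $\|A\hat x\|^2$ correspond to finiteness of the order parameters $q_x+v_x$ and $q_z+v_z$ in [2]. The bound on $\ell'_\mu$ is automatic for the logistic loss. Condition (A2) excludes the two-point penalties of [2], but allows them after any fixed uniform jitter.

The minimizer is almost surely unique. Indeed, the optimal value is concave in $\gamma$, hence differentiable almost everywhere, and $(|x_i|)_i$ is a supergradient for every minimizer $x$. A convex set on which every $|x_i|$ is constant is a single point.

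For $\varepsilon\in(0,1/2)$, our goal is an estimate $\hat\Pi$ with

$$\sum_{i=1}^N|\hat\Pi_i-\Pi_i|\le\varepsilon n.\tag{2}$$

This is informative in the proportional regime, where the expected support size is of order $n$. In Theorems 1 and 2, real arithmetic and evaluations of the scalar functions of section 3.1 have unit cost, and spectral decompositions have cubic cost.

**Theorem 1 (semi-analytic SS).** For every $K$ and $\varepsilon$ there are a constant $k$ and a deterministic algorithm that achieves (2) on every instance satisfying (A1)–(A3). It fits no resampled dataset and uses at most $kn^3$ operations. These consist of matrix algebra, the selection of clusters, and at most $kn$ Gaussian integrals of dimension at most $k$.

**Theorem 2 (a universal resampling plan).** There is an absolute constant $C$ with the following property. Let $L\ge(K/\varepsilon)^C$, and let the uniform distribution on $\mathcal Z\subset\{-1,1\}^n$ have four-wise independent, unbiased coordinates. On every instance satisfying (A1)–(A3), the smoothed fit $u(\zeta)$ and cutoff $\chi$ of section 3.1 give an estimate

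$$\hat\Pi_i=\frac1{|\mathcal Z|^L}\sum_{z_1,\dots,z_L\in\mathcal Z}\chi\Big(u_i\Big(\frac{z_1+\dots+z_L}{\sqrt L}\Big)\Big)$$

that satisfies (2).

Explicit sets $\mathcal Z$ of size $O(n^2)$ exist [21]. Theorem 2 therefore gives running time $n^{\mathrm{poly}(K/\varepsilon)}$, with a list of resamples that does not depend on the features or responses.

The next theorem shows what stronger statements would imply. Here polynomial time refers to the usual bit model.

**Theorem 3 (barriers).** Consider logistic regression with rational features and offsets, $\lambda=0$, and Poisson weights of mean one. Let $K$ be a sufficiently large absolute constant and $\varepsilon_0=10^{-3}$. Suppose that a deterministic polynomial-time algorithm does one of the following.

1. It achieves (2) with $\varepsilon_0$ on all instances, for penalties uniform on $[1,2]$.
2. It achieves $\max_i|\hat\Pi_i-\Pi_i|\le\varepsilon_0$ on all instances satisfying (A3), for penalties uniform on $[1,2]$.
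3. It achieves (2) with $\varepsilon_0$ on all instances satisfying (A3), for penalties uniform on $\{1,2\}$.

In case 1, $\mathsf P=\mathsf{BPP}$. In cases 2 and 3, the fraction of satisfying assignments of any Boolean formula can be approximated within $1/10$ in deterministic polynomial time.

We know of no such algorithm for formulas. Achieving (2) in time polynomial in the input length and $1/\varepsilon$ would give case 2, by taking $\varepsilon=\varepsilon_0/n$.

## 3. Deterministic algorithms for the selection probability

### 3.1. Smooth formulation of stability selection

Write $c_\mu=c_\mu(\zeta_\mu)$ and $\gamma_i=\gamma_i(\zeta_i)$ as nondecreasing functions of the coordinates of a standard Gaussian vector $\zeta\in\mathbb R^n$. Take parameters $\tau,\eta\in(0,1)$ and $H\ge2$.

For a nondecreasing function $f$, let $f^\circ$ be obtained by clipping its values to $[-H,H]$ and convolving with a fixed smooth probability kernel scaled to $[-H^{-5},H^{-5}]$. Put

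$$g_\mu(u,\zeta)=c_\mu^\circ(\zeta)\,(\ell_\mu')^\circ(u),\qquad g_i(u,\zeta)=\gamma_i^\circ(\zeta)\tanh(H^5u),\qquad f_j(u,\zeta)=\int_0^ug_j(v,\zeta)\,dv.$$

Let $P$ be the orthogonal projector onto $\mathcal V=\{(x,Ax)\}\subset\mathbb R^n$, and $P^\perp=I-P$. Let $D_\lambda$ be diagonal, with entry $\lambda$ on variables and $0$ on data points. The smoothed fit $u(\zeta)$ minimizes

$$\mathcal H(u,\zeta)=\frac12u^\top Qu+\sum_jf_j(u_j,\zeta_j),\qquad Q=\eta P+\eta^{-1}P^\perp+D_\lambda.\tag{3}$$

The features enter only through $P$, so the spectral bounds on $Q$ do not depend on them. Finally, let $\chi(u)=\chi_0(u/\tau)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, vanishes at $0$, and equals $1$ outside $(-1,1)$.

**Proposition 1.** Under (A1)–(A3), the parameters can be chosen from $K$ and $\varepsilon$ so that

$$\sum_i\big|\mathbb E\chi(u_i(\zeta))-\Pi_i\big|\le\varepsilon n/2.$$

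Moreover, for some $\Lambda\ge2$ bounded by a fixed power of $K/\varepsilon$, we have $\Lambda^{-1}I\preceq Q\preceq\Lambda I$. The functions $g_j$, $\chi$ and their derivatives up to order three are bounded by $\Lambda$, and $g_j$ is nondecreasing in $u$.

*Proof.* Let $\hat u=(\hat x,A\hat x)$ and $\hat p_\mu=c_\mu\ell_\mu'(\hat u_\mu)$. The optimality condition for (1) gives $\hat p_i\in\gamma_i\partial|\hat u_i|$ such that $q=\hat p+D_\lambda\hat u$ is orthogonal to $\mathcal V$. By (A2) and (A3), $\mathbb E(\|\hat u\|^2+\|\hat p\|^2)\le C_Kn$.

Let $\tilde u$ minimize (3) with $f_i$ replaced by $\gamma_i|u_i|$ at every variable, and put $\tilde p=-Q\tilde u$. Then $\tilde p_i\in\gamma_i\partial|\tilde u_i|$ and $\tilde p_\mu=g_\mu(\tilde u_\mu,\zeta_\mu)$.

*Step 1: few variables are near the selection boundary.* For both $(u,p)=(\hat u,\hat p)$ and $(u,p)=(\tilde u,\tilde p)$, we claim that

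$$\mathbb P\big(\big||u_i+p_i|-\gamma_i\big|\le\tau\big)\le C_K\tau(1+\|Ae_i\|^2).\tag{4}$$

Condition on all coordinates of $\zeta$ except $\zeta_i$. Remove $\gamma_i|u_i|$ from the relevant objective, and let $\Phi(x)$ be the infimum of the remainder subject to $u_i=x$. This finite convex function does not depend on $\gamma_i$.

Shifting $u$ by $\pm h(e_i,Ae_i)\in\mathcal V$ shows that

$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le\kappa h^2,\qquad \kappa=\lambda+1+\|Ae_i\|^2+K\sum_\mu(c_\mu+c_\mu^\circ)a_{\mu i}^2.$$

Thus $\Phi'$ exists and is $\kappa$-Lipschitz. The optimality conditions give $p_i=-\Phi'(u_i)$.

On the event in (4), either $u_i=0$ and $||p_i|-\gamma_i|\le\tau$, or $0<|u_i|\le\tau$ and $|p_i|=\gamma_i$. In both cases $\gamma_i$ lies within $(1+\kappa)\tau$ of $|\Phi'(0)|$. The density bound proves (4).

*Step 2: comparison of $\hat u$ and $\tilde u$.* A monotone function bounded by $H$ has total variation at most $2H$, so the convolution changes it by $O(H^{-3})$ in Gaussian mean square. Including the clipping error gives

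$$\mathbb E|c_\mu^\circ-c_\mu|^2\le C_KH^{-3},\qquad \mathbb E|\gamma_i^\circ-\gamma_i|^2\le C_KH^{-2}.$$

Set $\Delta_i=0$ and $\Delta_\mu=g_\mu(\hat u_\mu,\zeta_\mu)-\hat p_\mu$. With $\ell'=\ell'_\mu(\hat u_\mu)$,

$$|\Delta_\mu|\le H|c_\mu^\circ-c_\mu|+Kc_\mu H^{-5}+c_\mu|\ell'|\mathbf 1(|\ell'|>H).$$

The square of the last term is at most $(c_\mu^8+\ell'^4)/H$. Hence $\mathbb E\|\Delta\|^2\le C_Kn/H$.

Strong convexity gives $\|\tilde u-\hat u\|\le\eta^{-1}\|\eta\hat u+q+\Delta\|$. Since $D_\lambda\succeq0$, $\hat u\in\mathcal V$ and $q\perp\mathcal V$,

$$\langle\tilde u-\hat u,\tilde p-\hat p\rangle\le\eta\langle\hat u-P\tilde u,P\tilde u\rangle-\langle P^\perp\tilde u,\eta^{-1}P^\perp\tilde u+q\rangle\le\frac\eta4(\|\hat u\|^2+\|q\|^2).$$

By monotonicity of $g_\mu$, the data points contribute at least $-\|\tilde u-\hat u\|\|\Delta\|$ to the left side. Therefore

$$\mathbb E\sum_i(\tilde u_i-\hat u_i)(\tilde p_i-\hat p_i)\le C_K\big(\eta+\eta^{-1}H^{-1/2}\big)n.\tag{5}$$

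Every term in this sum is nonnegative.

Outside the two events in (4), $\chi(\tilde u_i)=\mathbf 1(\tilde u_i\ne0)$. Suppose also that exactly one of $\hat u_i,\tilde u_i$ is nonzero. That coordinate has modulus above $\tau$, and the other solution has $|p_i|<\gamma_i-\tau$. The $i$th term of (5) is then at least $\tau^2$.

*Step 3: comparison of $\tilde u$ and $u(\zeta)$.* Replacing $\gamma$ by $\gamma^\circ$ moves the minimizer by at most $\|\gamma^\circ-\gamma\|/\eta$. Since $0\le\gamma_i^\circ|u|-f_i\le H^{-4}$, smoothing the absolute values moves it by at most $(nH^{-4}/\eta)^{1/2}$.

Combining the three steps and using $\|A\|_F^2\le Kn$,

$$\mathbb E\sum_i\big|\chi(u_i(\zeta))-\mathbf 1(\hat x_i\ne0)\big|\le C_K\Big(\tau+\frac\eta{\tau^2}+\frac1{\tau^2\eta\sqrt H}\Big)n.$$

Choose $\tau$, $\eta$ and $1/H$, in this order, as sufficiently high fixed powers of $\varepsilon/K$. The remaining assertions follow from the construction. ∎

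### 3.2. A universal resampling plan

*Proof of Theorem 2.* Fix signs $s_i\in\{-1,1\}$ and $0\le t\le1/(2\Lambda^2)$. Put

$$\mathcal H_t=\mathcal H+t\sum_is_i\chi(u_i),\qquad V_t(\zeta)=\min_u\mathcal H_t(u,\zeta),\qquad \Psi(\zeta)=\sum_is_i\chi(u_i(\zeta)).$$

The function $\mathcal H_t$ is $(2\Lambda)^{-1}$-strongly convex in $u$, so

$$0\le\mathcal H_t(u,\zeta)-V_t(\zeta)\le\Lambda\|\nabla_u\mathcal H_t(u,\zeta)\|^2.\tag{6}$$

At $u=u(\zeta)$ this gives $|V_0+t\Psi-V_t|\le\Lambda^3t^2n$.

Fix $\zeta$, and let $u$ now be the minimizer of $\mathcal H_t$. Its optimality condition gives $\|u\|\le2\Lambda^2\sqrt n$. The linear response

$$X=-(\nabla_u^2\mathcal H_t)^{-1}\nabla_\zeta\nabla_u\mathcal H_t$$

has norm at most $4\Lambda^2$. For a direction $z$, put $b_j=|(Xz)_j|+|z_j|$, and let $h=L^{-1/2}$.

The nonquadratic part of $\mathcal H_t$ is a sum over sites. Its third derivatives at site $j$ are $O(\Lambda(1+|u_j|))$, and those involving a derivative in $u_j$ are $O(\Lambda)$. By Taylor's theorem there is a quadratic polynomial $q_\zeta$ with

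$$\big|\mathcal H_t(u+hXz,\zeta+hz)-q_\zeta(z)\big|\le C\Lambda h^3\sum_j(1+|u_j|+b_j)b_j^3.$$

The choice of $X$ cancels the first-order term of the gradient, so

$$\|\nabla_u\mathcal H_t(u+hXz,\zeta+hz)\|^2\le C\Lambda^2h^4\sum_jb_j^4.$$

If $z$ is standard Gaussian or uniform on $\mathcal Z$, then $\mathbb E(v^\top z)^4\le3\|v\|^4$ for all $v$, and so $\mathbb Eb_j^4\le C\Lambda^8$. By (6),

$$\mathbb E|V_t(\zeta+hz)-q_\zeta(z)|\le\Lambda^Ch^3n$$

for both laws, uniformly in $\zeta$. Both laws also give the same value of $\mathbb Eq_\zeta(z)$.

Now replace $z_1,\dots,z_L$ by independent Gaussian vectors, one at a time. The mean of $V_t$ changes by at most $2\Lambda^Cn/\sqrt L$ in total, and the same holds for $V_0$. The mean of $\Psi$ therefore changes by at most

$$2\Lambda^3tn+\frac{4\Lambda^Cn}{t\sqrt L}.$$

This is at most $\varepsilon n/2$ when $t=\varepsilon/(8\Lambda^3)$ and $L$ is at least a sufficiently high power of $K/\varepsilon$. Maximize over the signs and apply Proposition 1. ∎

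### 3.3. Network representation

We turn to the algorithm of Theorem 1. A *network* has nodes $a=(t,j)$, with layer $t\le T$ and site $j\le n$. Its values satisfy

$$Y=F(Y)+Z,\tag{7}$$

where $Z$ is standard Gaussian. Write $b\prec a$ if $b$ is an earlier node at the same site. For a bound $\Lambda'$, each layer is of one of two types:

- *Linear:* $F^t(Y)=J^tY^{<t}$, with $\|J^t\|\le\Lambda'$.
- *Nonlinear:* each $F_a$ is a $C^2$ function of $(Y_b)_{b\prec a}$, with first and second partial derivatives bounded by $\Lambda'$.

To represent (3), take $\zeta$ as the first layer and run noisy gradient descent:

$$u^0=\sigma Z,\qquad p^l=g(u^l,\zeta)+\sigma Z,\qquad u^{l+1}=u^l-\frac{Qu^l+p^l}{2\Lambda}+\sigma Z.$$

Each $Z$ is a fresh Gaussian vector. End with the layer $\chi(u^l)+\sigma Z$.

The noiseless update is a contraction with ratio $1-1/(2\Lambda^2)$, and $\|u(\zeta)\|\le\Lambda^2\sqrt n$. Thus

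$$\big(\mathbb E\|u^l-u(\zeta)\|^2\big)^{1/2}\le C\Lambda^2\big(e^{-l/(2\Lambda^2)}+\sigma\big)\sqrt n.$$

Choose $l$ large and $\sigma\le1$ small, and divide all layers except the first by $\sigma$. We obtain a network whose $T$ and $\Lambda'$ depend only on $K$ and $\varepsilon$, and for which

$$\sum_i|\sigma\,\mathbb EY_{(T,i)}-\Pi_i|\le3\varepsilon n/4.\tag{8}$$

Put $m=\mathbb EY$ and $\Sigma=\operatorname{Cov}(Y)$. From here to the end of section 4, the constants $C$, $C_0$ and $\theta\in(0,1/2]$ depend only on $T$ and $\Lambda'$. Section 4.1 supplies $\theta$ and shows that the spectrum of $\Sigma$ lies in $[C_0^{-1},C_0]$. We call a symmetric matrix with this spectral bound *admissible*.

### 3.4. The cluster distribution

Suppose that layer $t$ is nonlinear, and that we have estimates $\hat m,\hat\Sigma$ for the earlier layers, with $\hat\Sigma$ admissible. Let $S$ be a set of nodes in layers $\le t$, and let $\omega\in(0,1/2)$ be a tolerance.

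Starting from $S_t=S$, construct $S_{t-1},\dots,S_0$ as follows. Let $I_s$ be the part of $S_s$ in layer $s$, and begin with $S'=S_s\setminus I_s$.

- If layer $s$ is nonlinear, add to $S'$ every $b\prec a$ with $a\in I_s$.
- If it is linear and $I_s\ne\emptyset$, put $\delta_s=(\omega/|S_s|^2)^{1/\theta}$. While some $a\in I_s$ and some node $b$ in an earlier layer satisfy

$$\big|\hat\Sigma_{ab}-\hat\Sigma_{aS'}\hat\Sigma_{S'S'}^{-1}\hat\Sigma_{S'b}\big|>\delta_s,\tag{9}$$

  add $b$ to $S'$.

Then set $S_{s-1}=S'$. The *cluster* of $S$ is $S^*=\bigcup_sS_s$.

The *cluster distribution* is the law of a vector $\tilde Y$ on $S^*$, generated in increasing order of layers. A nonlinear node obeys its true equation $\tilde Y_a=F_a(\tilde Y)+Z_a$. In a linear layer, $\tilde Y_{I_s}$ is drawn from the conditional law of $\mathcal N(\hat m,\hat\Sigma)$ given the values $\tilde Y_{S_{s-1}}$. Moments of $\tilde Y$ are thus Gaussian integrals of dimension $|S^*|$.

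Each addition in (9) reduces the estimated residual variance of $a$ by at least $\delta_s^2/C_0$. There are at most $C_0^2|I_s|/\delta_s^2$ additions at layer $s$, and hence

$$|S^*|\le(|S|/\omega)^C.\tag{10}$$

Let $\mathcal G_\beta(\hat\Sigma)$ be the graph on sites in which two sites are adjacent if some entry of $\hat\Sigma$ between their nodes has modulus at least $\beta$. Its degrees are at most $C/\beta^2$.

The regression coefficients in (9) have Euclidean norm at most $C$. So a node added by (9) has estimated covariance of modulus at least $\delta_s/(C\sqrt{|S^*|})$ with a node already present. Consequently:

> **(L)** The sites of $S^*$ lie within a bounded distance of those of $S$ in $\mathcal G_{\beta'}(\hat\Sigma)$. The distance and $\beta'>0$ depend only on $\omega$, an upper bound on $|S|$, $T$ and $\Lambda'$.

### 3.5. Cluster expectation propagation

Like EP, the algorithm represents each nonlinear factor by a contribution to a precision matrix, determined by moment matching. Here the moments are matched on a neighborhood of the site.

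Let $\operatorname{clip}$ be the Frobenius projection onto the admissible matrices, and $\operatorname{clip}'$ the projection onto matrices of operator norm at most $C_0$. Both are computed by spectral truncation, after symmetrization in the first case. Each nonlinear layer has parameters $\beta_t$ and $\omega_t$.

**Algorithm.** For $t=1,\dots,T$:

1. If layer $t$ is linear, set $\hat m^t=J^t\hat m^{<t}$, $\hat B=J^t$ and $\hat D=I$.
2. If it is nonlinear, do the following for every node $a=(t,j)$.
   - Let $U_j$ consist of all nodes in layers $\le t$ at sites within distance $1/\beta_t$ of $j$ in $\mathcal G_{\beta_t/2}(\hat\Sigma)$.
   - Form the cluster distribution for $U_j$ with tolerance $\omega_t$, and set $\hat m_a=\mathbb E\tilde Y_a$.
   - Let row $a$ of $\hat\Theta$ be row $a$ of $\operatorname{Cov}(\tilde Y_{U_j})^{-1}$, padded with zeros.

   Then set $\hat D=(\operatorname{clip}\hat\Theta^{t,t})^{-1}$ and $\hat B=-\hat D\,\operatorname{clip}'(\hat\Theta^{t,<t})$.
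3. Update
$$\hat\Sigma\leftarrow\operatorname{clip}\begin{pmatrix}\hat\Sigma&\hat\Sigma\hat B^\top\\ \hat B\hat\Sigma&\hat B\hat\Sigma\hat B^\top+\hat D\end{pmatrix}.$$

Return $\hat\Pi_i=\sigma\hat m_{(T,i)}$.

If all covariances between different sites are below the thresholds, every cluster consists of the history of one site. The calculation is then a single-site mean-field theory.

## 4. Error analysis

### 4.1. Setup for the error analysis

The Jacobian $R=\partial Y/\partial Z=(I-\nabla F(Y))^{-1}$ is block lower triangular with identity diagonal blocks, and $\|R\|\le C$. Its mean $\bar R=\operatorname{Cov}(Y,Z)$ has the same form, so $\|\bar R^{-1}\|\le C$.

We use two standard facts about smooth Lipschitz functions of a standard Gaussian vector [17, 22]. The first is the Poincaré inequality

$$\mathbb E|f-\mathbb Ef|^k\le C\,\mathbb E\|\nabla f\|^k,\qquad k=2,4.\tag{11}$$

The second is the covariance identity

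$$\operatorname{Cov}(r,f)=\mathbb E\langle\xi_r,\nabla f\rangle,\qquad \xi_r(z)=\int_0^1\mathbb E\nabla r\big(sz+\sqrt{1-s^2}Z'\big)\,ds,\tag{12}$$

where $Z'$ is an independent standard Gaussian vector.

Projection onto the linear span of $Z$, together with (11), gives $\bar R\bar R^\top\preceq\Sigma\preceq CI$. This proves that $\Sigma$ is admissible for a suitable $C_0$.

The same argument applies to a cluster distribution. It is a $C$-Lipschitz image of a standard Gaussian vector, and its triangular Jacobian has constant, well-conditioned diagonal blocks. Its covariance therefore has spectrum in $[C^{-1},C]$.

We compare laws using

$$d(X,X')=\sup\big\{|\mathbb Ef(X)-\mathbb Ef(X')|:\ \|\nabla f\|\le1,\ \|\nabla^2f\|\le1\big\}.$$

Let $\mathcal L$ and $\mathcal M$ be the sets of linear and nonlinear nodes, respectively.

### 4.2. Gaussian cavity fields

**Proposition 2.** Let $v_1,\dots,v_p$ and $v_1',\dots,v_p'$ have norm at most one. Put $r_i=v_i^\top(Y-m)$ and $w_i=v_i'^\top Y$. Suppose that $\operatorname{Cov}(r,w)=0$ and $\|\Sigma v_i\|_\infty\le\delta$ for all $i$. If $G$ is a centered Gaussian vector with the covariance of $r$, independent of $Y$, then

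$$d\big((r,w),(G,w)\big)\le Cp^2\delta^\theta.\tag{13}$$

Moreover, every $v$ with $\|v\|\le1$ and $\|\Sigma v\|_\infty\le\delta$ satisfies

$$\|(\bar R^\top v)_{\mathcal M}\|_4\le C\delta^\theta.\tag{14}$$

*Proof.* We may assume $\delta\le1$. Write $[\![X]\!]=(\mathbb E\|X\|_4^4)^{1/4}$, using the $\ell^4$ norm for vectors and the Schatten 4-norm for matrices. The matrix $(R_{ab}^2)$ has row and column sums at most $C$, so its operator norm is at most $C$. We use this fact repeatedly.

*Step 1: backward induction.* For any $v$, let $r=v^\top(Y-m)$, $\rho=\nabla r=R^\top v$ and $\bar\rho=\bar R^\top v$. Differentiating (7) twice gives

$$\nabla^2r=R^\top\Big(\sum_{g\in\mathcal M}\rho_g\nabla^2F_g\Big)R.\tag{15}$$

The middle factor is block diagonal over sites. Hence

$$\|\nabla\rho_a\|^2\le C\sum_{g\in\mathcal M}\rho_g^2\sum_{b\prec g}R_{ba}^2.$$

Only nodes $g$ in layers later than that of $a$ contribute. Square, sum over layer $t$, and apply (11):

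$$[\![\rho^t-\bar\rho^t]\!]\le C[\![\rho_{\mathcal M}^{>t}]\!].$$

Backward induction gives $[\![\rho_{\mathcal M}]\!]\le C\|\bar\rho_{\mathcal M}\|_4$. By (15) and Jensen's inequality,

$$[\![(\xi_r)_{\mathcal M}]\!]+[\![\nabla\xi_r]\!]\le C\|\bar\rho_{\mathcal M}\|_4.\tag{16}$$

*Step 2: forward induction.* Let $\xi$ be a bounded $C^1$ vector field with bounded derivative, and put $q=R\xi$. By (15) with $v=e_a$,

$$\|\nabla q_a\|^2\le C\sum_{g\in\mathcal M}R_{ag}^2\sum_{b\prec g}q_b^2+2\|(\nabla\xi)^\top R^\top e_a\|^2.$$

Only nodes $b$ in layers earlier than that of $a$ contribute. Also $\sum_a\|Xe_a\|^4\le\|X\|_4^4$ for any matrix $X$. Thus

$$[\![q^t-\mathbb Eq^t]\!]\le C[\![q^{<t}]\!]+C[\![\nabla\xi]\!],\tag{17}$$

and forward induction gives

$$[\![q]\!]\le C\big(\|\mathbb Eq\|_4+[\![\nabla\xi]\!]\big).\tag{18}$$

At a nonlinear node, $q_g=\xi_g+\sum_{b\prec g}(\partial_bF_g)q_b$. This gives the first inequality below. Using it in place of (17) at the nonlinear layers gives the second:

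$$[\![\xi_{\mathcal M}]\!]\le C[\![q]\!],\qquad [\![q]\!]\le C\big(\|(\mathbb Eq)_{\mathcal L}\|_4+[\![\xi_{\mathcal M}]\!]+[\![\nabla\xi]\!]\big).\tag{19}$$

*Step 3: an operator bounded on $\ell^4$.* Let

$$\Gamma=\bar R^{-1}\Sigma\bar R^{-\top}=\operatorname{Cov}(\bar R^{-1}Y),$$

so that $I\preceq\Gamma\preceq CI$ and $\Sigma v=\bar R\Gamma\bar\rho$.

At a linear node $a$, row $a$ of $I-\nabla F$ is deterministic, so it equals row $a$ of $\bar R^{-1}$. Hence $(\bar R^{-1}Y)_a=Z_a$. Since $\operatorname{Cov}(\bar R^{-1}Y,Z)=I$, it follows that $\Gamma=I_{\mathcal L}\oplus\Gamma_{\mathcal M}$.

Apply (18) and the first part of (19) to the constant field $\xi=\Gamma\bar\rho$. This gives

$$\|\Gamma_{\mathcal M}\bar\rho_{\mathcal M}\|_4\le C\|\Sigma v\|_4.\tag{20}$$

Next take $\xi=\xi_r$, for which $\mathbb Eq=\Sigma v$ by (12). Then (16) and the second part of (19) give

$$\|\Sigma v\|_4\le C\big(\|(\Sigma v)_{\mathcal L}\|_4+\|\bar\rho_{\mathcal M}\|_4\big).\tag{21}$$

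Both inequalities hold for every $v$. Now

$$(\Sigma v)_{\mathcal L}=\bar R_{\mathcal{LL}}\bar\rho_{\mathcal L}+\bar R_{\mathcal{LM}}\Gamma_{\mathcal M}\bar\rho_{\mathcal M},$$

and $\bar R_{\mathcal{LL}}$ is unit triangular. For any prescribed $\bar\rho_{\mathcal M}$, we can therefore choose $\bar\rho_{\mathcal L}$ to make this vanish. Combining (20) and (21) shows that $\Gamma_{\mathcal M}$ has norm at most $C$ on $\ell^4$.

*Step 4: inversion.* Take a constant $C_1>\|\Gamma\|$ and put $E=I-\Gamma_{\mathcal M}/C_1$. Its norm is at most $1-1/C_1$ on $\ell^2$ and at most $C$ on $\ell^4$. For every integer $k\ge0$,

$$\bar\rho_{\mathcal M}=E^k\bar\rho_{\mathcal M}+C_1^{-1}\sum_{l<k}E^l\Gamma_{\mathcal M}\bar\rho_{\mathcal M}.$$

Suppose that $\|v\|\le1$ and $\|\Sigma v\|_\infty\le\delta$. Then $\|\Sigma v\|_4\le C\sqrt\delta$, and (20) gives

$$\|\bar\rho_{\mathcal M}\|_4\le C(1-1/C_1)^k+C^{k+1}\sqrt\delta.$$

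Taking $k$ to be a small multiple of $\log(1/\delta)$ proves (14) for some $\theta\in(0,1/2]$.

*Step 5: Gaussian interpolation.* For such a $v$, put $q=R\xi_r$. Equations (14), (16) and (18) give $[\![q]\!]+[\![\nabla\xi_r]\!]\le C\delta^\theta$.

For any $v'$ of norm at most one, (15) gives

$$\|\nabla(v'^\top q)\|\le C(\|q\|_\infty+\|\nabla\xi_r\|).$$

By (11) and (12), the variable $v'^\top q=\langle\xi_r,\nabla(v'^\top Y)\rangle$ is therefore within $C\delta^\theta$ in $L^2$ of $\operatorname{Cov}(r,v'^\top Y)$.

For a test function $f$, let $\varphi(s)=\mathbb Ef(\sqrt s\,r+\sqrt{1-s}\,G,w)$. By (12) and Gaussian integration by parts,

$$\varphi'(s)=\frac12\sum_{i,l}\mathbb E\big[\big(\langle\xi_{r_i},\nabla r_l\rangle-\operatorname{Cov}(r_i,r_l)\big)\partial_{r_i}\partial_{r_l}f\big]+\frac1{2\sqrt s}\sum_{i,l}\mathbb E\big[\langle\xi_{r_i},\nabla w_l\rangle\,\partial_{r_i}\partial_{w_l}f\big].$$

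Hence $|\varphi'(s)|\le Cp^2\delta^\theta/\sqrt s$. Integrating over $s$ proves (13). ∎

### 4.3. Accuracy of the cluster distribution

In the setting of section 3.4, define $\mathrm e\ge0$ by

$$\mathrm e^2=\sum_a\big[(\hat m_a-m_a)^2+\|(\hat\Sigma-\Sigma^{<t})e_a\|^2\big],$$

where the sum runs over the nodes of $S^*$ in layers before $t$.

**Lemma 1.** The distance $d=d(Y_S,\tilde Y_S)$ satisfies

$$d\le C\big(\omega+|S^*|^2\mathrm e^\theta+\mathrm e\big).$$

Suppose that the sets $S_s$ are kept, but the conditional Gaussian laws use an admissible matrix on the cluster that differs from $\hat\Sigma$ by $\Delta$. Then the bound increases by at most $C\|\Delta\|_F$. In both cases, corresponding means of $Y_S$ and $\tilde Y_S$ differ by at most $d$, and corresponding covariances by at most $C\sqrt d$.

*Proof.* Put $d_s=d(Y_{S_s},\tilde Y_{S_s})$.

In a nonlinear layer, both vectors are obtained from their values on $S_{s-1}$ by the same transition. Composing a test function with this transition gives a gradient and Hessian bounded by $C$, because the second derivatives of $F$ are block diagonal over sites. Thus $d_s\le Cd_{s-1}$.

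In a linear layer, write $I=I_s$, $S'=S_{s-1}$ and $B=\Sigma_{IS'}\Sigma_{S'S'}^{-1}$. Then

$$Y_I=m_I+B(Y-m)_{S'}+r+Z_I.$$

Each $r_a$ is a centered linear form in $Y^{<s}$, has coefficient norm at most $C$, and is uncorrelated with $Y_{S'}$.

By admissibility, the estimated regression matrix and conditional covariance differ from the true ones by at most $C\mathrm e$ in Frobenius norm. So do the square roots of the conditional covariances. The stopping rule (9) therefore gives

$$|\operatorname{Cov}(r_a,Y_b)|\le\delta_s+C\mathrm e$$

for every node $b$ in a layer before $s$.

Apply Proposition 2 to the first $s-1$ layers, with $w=(BY_{S'},Y_{S_s\setminus I})$. This vector has only $|S_s|$ components, however large $S'$ is. Replacing $r$ by an independent Gaussian costs at most

$$C|S_s|^2(\delta_s+C\mathrm e)^\theta\le C\omega+C|S^*|^2\mathrm e^\theta.$$

The resulting transition is the conditional Gaussian law with the true moments. Changing to the estimated moments costs $C\mathrm e$, by coupling the Gaussian noises. A perturbation $\Delta$ adds $C\|\Delta\|_F$. Changing the input from $Y_{S'}$ to $\tilde Y_{S'}$ costs $Cd_{s-1}$. Induction proves the bounds on $d$.

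Coordinate functions give the statement about means. For covariances we may assume $d\le1$. Both laws have bounded centered fourth moments, by (11). For $h\ge1$, the test function

$$h^2\sin\frac{y_a-m_a}h\,\sin\frac{y_b-m_b}h$$

bounds the difference of covariances by $C(hd+1/h)$. Take $h=d^{-1/2}$. ∎

### 4.4. Locality of the precision matrix

A row of $\Sigma$ can have many small entries that matter collectively. The next lemma shows that the new rows of its inverse are nevertheless local.

**Lemma 2.** Let layer $t$ be nonlinear, and put $\Theta=(\Sigma^{\le t})^{-1}$. For every $\nu>0$ there is $\beta>0$, depending only on $\nu$, $T$ and $\Lambda'$, with the following property. For each $a=(t,j)$, the part of $\Theta e_a$ on sites at distance greater than $1/\beta$ from $j$ in $\mathcal G_\beta(\Sigma^{<t})$ has norm at most $\nu$.

*Proof.* Discard the layers after $t$. For any set $S\ni a$, the vector $\Sigma_{SS}^{-1}e_a$, padded with zeros, is the $\Sigma$-orthogonal projection of $\Theta e_a$ onto the vectors supported on $S$. Hence

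$$\|\Theta e_a-\Sigma_{SS}^{-1}e_a\|\le C\|(\Theta e_a)_{S^c}\|.\tag{22}$$

Let $w$ retain the entries of $\Theta e_a$ of modulus at most $\delta$, and put $v=\Theta w$. Then $\|v\|\le C$ and $\|\Sigma v\|_\infty\le\delta$. Since $a$ is in the last layer,

$$(\bar R^\top v)_a=v_a=\|w\|^2.$$

By (14), $\|w\|^2\le C\delta^\theta$. Let $S$ consist of $a$ and the positions of the remaining entries of $\Theta e_a$. Then $|S|\le1+C/\delta^2$, and the right side of (22) is at most $C\delta^{\theta/2}$.

Build the cluster of $S$ using the exact moments and tolerance $\omega$. Divide its sites into the connected components of the subgraph of $\mathcal G_\beta(\Sigma^{<t})$ that they induce. In the matrix used for the conditional Gaussian laws, set all entries between different components to zero. This preserves admissibility and changes the matrix by at most $|S^*|\beta$ in Frobenius norm.

Under the resulting cluster distribution, different components are independent. By Lemma 1, the entries of $\Sigma_{SS}$ between different components have modulus at most $C(\omega+|S^*|\beta)^{1/2}$.

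Deleting these entries changes $\Sigma_{SS}^{-1}e_a$ by at most $C|S|(\omega+|S^*|\beta)^{1/2}$. The resulting vector is supported on the component of $j$, which lies within distance $|S^*|$ of $j$. Choose $\delta$, then $\omega$, then $\beta$ sufficiently small, using (10). ∎

### 4.5. Propagation of the error

*Proof of Theorem 1.* After layer $t$, define

$$E_t^2=\frac1n\big(\|\hat m-m^{\le t}\|^2+\|\hat\Sigma-\Sigma^{\le t}\|_F^2\big),\qquad E_0=0.$$

By block inversion, the covariance update is exact when the old covariance and the new precision rows are exact. The clipping maps are projections onto convex sets that contain the true matrices. Each update therefore increases Frobenius errors by at most a constant factor. In particular, $E_t\le CE_{t-1}$ for a linear layer.

For a nonlinear layer, fix $\nu\in(0,1/2)$ and take $\beta_t$ from Lemma 2. The sizes $|U_j|$ are bounded independently of $n$, so we can choose $\omega_t$ with $|U_j|\sqrt{\omega_t}\le\nu$. Below, $C_\nu$ may also depend on $\nu$.

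Let $\mathrm e_j$ be the error $\mathrm e$ for the cluster of $U_j$. By (L) and the degree bound, each node belongs to at most $C_\nu$ of these clusters. Hence

$$\sum_j\mathrm e_j^2\le C_\nu nE_{t-1}^2.\tag{23}$$

Suppose that $\mathrm e_j<\beta_t/2$. Every edge of $\mathcal G_{\beta_t}(\Sigma^{<t})$ at a site of $U_j$ is then an edge of $\mathcal G_{\beta_t/2}(\hat\Sigma)$. By induction on the distance, $U_j$ contains the ball in Lemma 2.

Lemma 1, Lemma 2 and (22) now bound both the error of the new mean and the Euclidean error of the new precision row by

$$C\nu+C_\nu\big(\mathrm e_j^{\theta/2}+\mathrm e_j\big).$$

This bound also holds when $\mathrm e_j\ge\beta_t/2$. In that case both precision rows have norm at most $C\le C_\nu\mathrm e_j$, and Lemma 1 still bounds the error of the mean.

Averaging the squares, and using (23) and Jensen's inequality, gives

$$E_t\le C\nu+C_\nu\big(E_{t-1}^{\theta/2}+E_{t-1}\big).$$

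Any positive target for $E_t$ thus determines a choice of $\nu$ and a positive target for $E_{t-1}$. Working backward from $T$, we choose all parameters so that $E_T\le\varepsilon/4$. Together with (8), this proves (2).

All clusters have size bounded in terms of $K$ and $\varepsilon$, and selecting them takes $O(n^2)$ operations. There are $O(n)$ integrals. After subtracting values at the origin, each integrand is a product of at most two $C$-Lipschitz functions. A grid of fixed size therefore evaluates it to any fixed accuracy, and this error can be absorbed into $C\nu$. The remaining work is a bounded number of matrix operations of size $O(n)$. ∎

## 5. Application to logistic regression

### 5.1. A case in which the scaling is automatic

Consider logistic regression without offsets, with Poisson weights and a fixed $\lambda>0$. Comparing $\hat x$ with zero gives

$$\frac\lambda2\|\hat x\|^2\le(\log2)\sum_\mu c_\mu.$$

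Since $|\ell_\mu'|\le1$, condition (A3) holds whenever $\|A\|$ is bounded. For penalties satisfying (A2), Theorems 1 and 2 then apply to all such feature matrices and all labels, including data with duplicated columns. For $\lambda=0$ or unbounded $\|A\|$, (A3) remains a hypothesis on the dataset.

### 5.2. Encoding a circuit in a dataset

*Proof of Theorem 3.* Start with a Boolean circuit, and replace each input by the parity of logarithmically many new inputs. If the new inputs are independent with mean $1-1/e$, the acceptance probability $\pi$ is within $0.01$ of the original one under uniform inputs.

Write the new circuit with NAND gates. Let $s$ be its number of inputs and gates, and $d$ its depth. Every formula can be converted efficiently to one of logarithmic depth [23], so $d=O(\log s)$ in cases 2 and 3.

*The dataset.* A *row for* an affine function $h(x)$ is a data point with loss $\log(1+e^{h(x)})$. This loss lies between $h_+$ and $h_++1$. A *repeated row* appears $\lceil\log(1000s)\rceil$ times. Use one variable for each input and gate, and a large integer $W$.

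- For input $j$, include repeated rows for $Wx_j$ and $-Wx_j$, and one row for $W^2(1-x_j)$. Let $b_j$ indicate that this last row has positive weight.
- For a gate $g$ with inputs $a,b$, include repeated rows for
$$W(1-x_a-x_g),\quad W(1-x_b-x_g),\quad W(x_g+x_a+x_b-2),\quad W(x_g-1).$$

The bits $b_j$ are independent with mean $1-1/e$. Let $s_1$ be $1000$ times the number of these rows. Let $m_0$ be $1000$ plus the number of these rows and variables. Set $W=8\cdot3^d(s_1+2s+4m_0)$.

Add $m$ readout variables $x_l$, each with one row.

- In cases 1 and 2, take $m=m_0$ and use a row for $W(x_{\rm out}-1/2-x_l)$.
- In case 3, take $m\ge m_0$ as specified below, and use a row for $(x_{\rm out}-1/2)/(4m)-2x_l$.

*The fit evaluates the circuit.* With probability at least $0.99$, every repeated row has positive total weight, the circuit rows have total weight at most $s_1$, and the readout rows have total weight at most $2m$. Work on this event, with any minimizer $\hat x$.

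Let $x^*$ be the Boolean evaluation of the circuit on $(b_j)$. The gate rows encode the four inequalities $h/W\le0$. Let $\Delta$ be the sum of their violations at $\hat x$ and of the errors $|\hat x_j-b_j|$.

The error at a gate is at most the sum of its two input errors and its violations. Every circuit variable is therefore within $3^d\Delta$ of its value in $x^*$.

Replace each loss by $h_+$ for a moment. The three types of rows for input $j$ are then jointly minimized at $b_j$, and their weighted loss exceeds its minimum by at least $W|x_j-b_j|$. Comparing the true objective at $\hat x$ and $x^*$ gives

$$W\Delta\le s_1+2s+\text{(increase in the readout cost)}.$$

In cases 1 and 2, choose $x_l^*=1$, so that the increase is at most $4m$. In case 3, choose $x_l^*=\hat x_l$, so that it is at most $3^d\Delta/2$. In all cases $3^d\Delta\le1/4$.

*Cases 1 and 2.* The optimality condition says that $\hat x_l\ne0$ exactly when

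$$\frac{c_lW}{1+e^{-W(\hat x_{\rm out}-1/2)}}>\gamma_l.$$

On our event, this holds exactly when $c_l\ge1$ and the circuit accepts. Hence $|\Pi_l-(1-1/e)\pi|\le0.01$.

The readout variables form at least a third of all sites. In case 1, averaging their estimates determines the original acceptance probability within $1/10$. The integer $W$ has polynomially many bits, so this gives $\mathsf P=\mathsf{BPP}$.

In case 2, $W$ is polynomial in $s$. The norm $\|\hat x\|_1$ is at most the objective at zero, so all quantities in (A3) are polynomial in $s$. Appending polynomially many zero columns makes (A3) hold. One estimate $\hat\Pi_l$ then suffices.

*Case 3.* Now $\hat x_l\ne0$ exactly when

$$\frac{2c_l}{1+e^{-(\hat x_{\rm out}-1/2)/(4m)}}>\gamma_l.$$

On our event, this means either that $c_l>\gamma_l$, or that $c_l=\gamma_l$ and the circuit accepts. Since $\mathbb P(c_l=\gamma_l)=3/(4e)$,

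$$\Big|\Pi_l-\mathbb P(c_l>\gamma_l)-\frac{3\pi}{4e}\Big|\le0.01.$$

Averaging over the readout variables again determines the acceptance probability within $1/10$.

It remains to check (A3). Suppose that $\sum_lc_l\le2m$. Setting the circuit variables to zero shows that their $\ell^1$ norm is at most twice the weighted circuit loss at zero. The moments of this bound are polynomial in $s$ and do not depend on $m$. Setting one readout variable to zero gives $|\hat x_l|\le c_l(2+|\hat x_{\rm out}|/m)$.

The complementary event has probability at most $e^{-m/3}$. Its contribution is negligible by Cauchy–Schwarz and the bound on $\|\hat x\|_1$ by the objective at zero. Finally, $\|A\|_F^2\le5m+\mathrm{poly}(s)$. Taking $m$ to be a sufficiently large polynomial in $s$ gives (A3) with an absolute $K$. ∎

## 6. Summary and conclusion

Under (A1)–(A3), correlations between features do not prevent a deterministic calculation of selection probabilities to any fixed average accuracy. A cluster form of EP does this in cubic time without refitting. Alternatively, one explicit resampling plan of polynomial size serves all such datasets. Theorem 3 shows that removing the scaling or density conditions, or requiring accuracy for every variable, would solve general derandomization problems.

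We have not shown that rVAMP itself is accurate on these datasets. The constant in Theorem 1 comes from nested choices of tolerances and is far too large for practice. It remains open whether the two algorithms can be combined to reach time $\exp(\mathrm{poly}(1/\varepsilon))\,\mathrm{poly}(n)$, and whether normalized columns alone can replace (A3).
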